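# Soft t-Muon with Learning-Rate Decay: Only Negative Curvature Enters the $\varepsilon^{-4}$ Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-constrained momentum methods such as Muon and t-Muon find an $\varepsilon$-stationary point with a sample complexity whose leading term is $\rho^2\sigma^2\beta\Delta\,\varepsilon^{-4}$. Here $\beta$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the variance, and $\rho$ a norm-equivalence constant. We show that, in every norm, $\beta$ can be replaced in this term by the bound $\lambda\le\beta$ on *negative* curvature, with no logarithmic loss. The method keeps the Nesterov momentum of t-Muon, softens the polar map below the noise level, and ends with a geometric learning-rate decay. On convex objectives the complexity drops from $\varepsilon^{-4}$ to $\varepsilon^{-2}\log^3(1/\varepsilon)$. The guarantee also covers heavy-tailed noise. Under bounded variance, the new leading term is minimax optimal in the t-Muon norm. We also prove that the original method cannot attain it, even on convex objectives, with any constant step size and momentum.

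## 1 Introduction

Muon updates a weight matrix along the polar factor of its momentum (Jordan et al., 2024). Its tensor extension t-Muon does the same on the slices of a transformed third-order tensor (Li et al., 2026). The convergence theorem of Li et al. holds in an arbitrary norm. After tuning, it gives the sample complexity
$$
O\!\left(\frac{\beta\Delta}{\varepsilon^2}+\frac{\rho^2\sigma^2\,\beta\,\Delta}{\varepsilon^4}\right).\tag{1}
$$
In spectral geometry, recent lower bounds match the second term over the class of all $\beta$-smooth functions (Zhang and Lin, 2026; Hübler et al., 2026).

However, (1) charges the same price for positive and negative curvature. Adding a sharply curved convex term to the objective increases $\beta$ without making the objective any less convex. In Euclidean geometry, proximal methods avoid this cost (Allen-Zhu, 2018), but converting their guarantee to the t-Muon norm replaces $\rho^2$ by $\rho^4$.

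In this work, we obtain the dependence on $\rho^2$ and on the negative curvature $\lambda$ together. Under the assumptions of Li et al., our complexity is
$$
O\!\left(\frac{\beta\Delta}{\varepsilon^2}+\frac{\rho^2\sigma^2\,\lambda\,\Delta}{\varepsilon^4}+\frac{\rho^2\sigma^2}{\varepsilon^2}\log^3\Big(e+\frac{\beta\Delta}{\varepsilon^2}\Big)\right).\tag{2}
$$
In the nontrivial range $\varepsilon\le\sqrt{\beta\Delta}$, this is never of larger order than (1), and its $\varepsilon^{-4}$ term is smaller by the factor $\beta/\lambda$.

**Contributions.**

- We prove a stationarity bound in an arbitrary norm in which the momentum-lag term $\beta\eta/(1-\mu)$ becomes $\lambda\eta/(1-\mu)$, up to a remainder removed by the decay phase (Theorem 1). The noise needs only a finite $p$-th moment, with $1<p\le2$.
- We derive (2), and a last-iterate gradient bound for convex objectives that is $\widetilde O(T^{-1/2})$ under bounded variance (Corollaries 1 and 2).
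- We show that the $\varepsilon^{-4}$ term in (2) is optimal, by transferring a matrix lower bound to tensors (Proposition 1).
- We prove that t-Muon with constant parameters needs $\Omega(\rho^2\sigma^2\beta\Delta\varepsilon^{-4})$ steps even when $\lambda=0$ (Theorem 2). Hence no sharper analysis of the original method can give (2).

## 2 Background

### 2.1 Tensors and t-Muon

Let $\mathbf M\in\mathbb R^{K\times K}$ be orthogonal. For $X\in\mathbb R^{m\times n\times K}$ with frontal slices $X_l$, the transformed slices are $\widehat X_k=\sum_l M_{kl}X_l$. This transform preserves the Frobenius inner product. The $\star_{\mathbf M}$-spectral norm and its dual are
$$
\|X\|=\max_k\|\widehat X_k\|_{\rm spec},\qquad \|X\|_*=\sum_k\|\widehat X_k\|_{\rm nuc}.
$$
They satisfy $\|X\|\le\|X\|_F\le\|X\|_*\le\rho\|X\|_F$ with $\rho^2=K\min\{m,n\}$.

Given stochastic gradients $G_t$ and $B_{-1}=0$, exact t-Muon computes
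$$
B_t=\mu B_{t-1}+G_t,\qquad Y_t=G_t+\mu B_t,\qquad W_{t+1}=W_t-\eta\operatorname{Orth}_{\mathbf M}(Y_t).\tag{3}
$$
The map $\operatorname{Orth}_{\mathbf M}$ replaces every nonzero singular value of every transformed slice by one. For a general norm, one uses a maximizer of $\langle Y_t,D\rangle$ over $\|D\|\le1$.

### 2.2 Convergence of Norm-Constrained Methods

Theorem 1 of Li et al. (2026) states that, under smoothness and bounded variance,
$$
\mathbb E\min_{t<T}\|\nabla f(W_t)\|_*\le\frac{\Delta}{\eta T}+\frac{2\mu^2\sqrt{2\beta\Delta}}{(1-\mu)T}+\frac{2\beta\eta\mu^2}{1-\mu}+2\rho\sigma\chi_\mu+\frac{\beta\eta}2,\tag{4}
$$
where $\chi_\mu$ is of order $\sqrt{1-\mu}$. The proof bounds the distance between the rescaled momentum and the current gradient, as do Cutkosky and Mehta (2020) and Kovalev (2025). That comparison produces the third term of (4), and hence the factor $\beta$ in the leading term of (1).

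Related analyses treat heavy tails and inexact polar maps (Choudhury et al., 2026), nuclear-norm noise (Zhang and Lin, 2026; Hübler et al., 2026), and matrix-valued variance bounds (Tao et al., 2026). Their rates under Lipschitz gradients also carry the full smoothness constant.

A second line of work interprets momentum as online learning of the update (Cutkosky et al., 2023; Ahn and Cutkosky, 2024). Smoothed polar maps are used in this way by Jiang et al. (2026) and by Li and Tsuchiya (2026). Those results control averages of gradients over a neighborhood. We borrow the smoothing idea, but bound the gradient at the output point itself.

### 2.3 Small Gradients under Bounded Nonconvexity

For the Euclidean norm and bounded variance, Allen-Zhu (2018) obtains the leading term $\sigma^2\lambda\Delta\varepsilon^{-4}$ through recursive quadratic regularization. Foster et al. (2019) determine the convex complexity up to logarithms. Diakonikolas and Guzmán (2024) study small gradients in non-Euclidean norms for deterministic convex problems.

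To use a Euclidean result in the $\star_{\mathbf M}$ geometry, one runs it to Frobenius accuracy $\varepsilon/\rho$. The resulting comparison is as follows.

| Guarantee in the $\star_{\mathbf M}$ geometry | Coefficient of $\sigma^2\Delta\varepsilon^{-4}$ |
|---|---|
| Li et al. (2026) | $\rho^2\beta$ |
| Allen-Zhu (2018), after conversion of norms | $\rho^4\lambda$ |
| Corollary 1 | $\rho^2\lambda$ |
| Lower bound (Proposition 1) | $\rho^2\lambda$ |

## 3 Soft t-Muon with Decay

Throughout this section, $\|\cdot\|$ is any norm on $\mathbb R^{m\times n\times K}$ and $\|\cdot\|_*$ is its dual. The constants $\sigma,\rho,p$ are those of Section 3.2. We write
$$
\alpha=1-\mu,\qquad q=\frac p{p-1}.
$$

### 3.1 Soft t-Muon Updates

Let $\Pi$ be the Frobenius projection onto $\{D:\|D\|\le1\}$. The soft update with momentum $\mu$ is
$$
\begin{gathered}
B_t=\mu B_{t-1}+G_t,\qquad Y_t=G_t+\mu B_t,\\
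D_t=\Pi(Y_t/\tau),\qquad W_{t+1}=W_t-\eta_tD_t,\qquad \tau=\frac{\sigma}{\rho\,(1-\mu)^{1/p}}.
\end{gathered}\tag{5}
$$
For the $\star_{\mathbf M}$-spectral norm, $D_t$ is obtained by replacing each singular value $s$ of each transformed slice of $Y_t$ by $\min\{s/\tau,1\}$. The step therefore uses the same t-SVD as (3), and agrees with (3) on all singular values above $\tau$.

> **Algorithm 1: Soft t-Muon with Decay**
>
> **Input:** $W_0$, step size $\eta>0$, momentum $\mu\in[1/2,1)$, integer $T\ge1$, and real decay depth $J\ge1$.
>
> 1. **Stable phase.** Draw $U$ uniformly from $\{0,\dots,T-1\}$, independently of the data. Starting with zero momentum, take $U$ steps of (5) with momentum $\mu$ and step size $\eta$.
> 2. **Decay phase.** Reset the momentum to zero and set $\mu'=1-\alpha J^{-q}$. Take $\lceil J^{q+1}/\alpha\rceil$ steps of (5) with $\mu'$ in place of $\mu$ and step sizes $\eta_t=\eta J^{-q}(\mu')^t$, $t=0,1,\dots$
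> 3. Return the last iterate $W_{\rm out}$.

Each step uses one stochastic gradient, and the objective is never regularized. The schedule resembles the stable-then-decay schedules used in language-model pretraining (Hu et al., 2024).

### 3.2 Convergence Guarantee

Let $f$ be differentiable and bounded below by $f^\star$, and let $f(W_0)-f^\star\le\Delta$.

**Assumption 1 (Smoothness).** For all $W,V$, we have $\|\nabla f(W)-\nabla f(V)\|_*\le\beta\|W-V\|$.

**Assumption 2 (Stochastic Gradient).** We have $G_t=G(W_t;\zeta_t)$ with i.i.d. samples $\zeta_t$. For some $p\in(1,2]$, some $\sigma>0$, and all $W$,
$$
\mathbb E\,G(W;\zeta)=\nabla f(W),\qquad \mathbb E\|G(W;\zeta)-\nabla f(W)\|_F^p\le\sigma^p.
$$

**Assumption 3 (Norm Equivalence).** For all $X$, we have $\|X\|_*\le\rho\|X\|_F$.

For $p=2$, these are the assumptions of Li et al. Let $\lambda\in[0,\beta]$ be any number such that
$$
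f(V)\ge f(W)+\langle\nabla f(W),V-W\rangle-\frac\lambda2\|V-W\|^2\qquad\text{for all }W,V.\tag{6}
$$
This places no further restriction on $f$, since Assumption 1 implies (6) with $\lambda=\beta$. For convex $f$, one can take $\lambda=0$.

**Theorem 1 (Stationarity Governed by Negative Curvature).** *Under Assumptions 1–3, for all $\eta>0$, $\mu\in[1/2,1)$, $T\ge1$ and $J\ge1$, Algorithm 1 uses at most $T+J^{q+1}/(1-\mu)$ stochastic gradients and satisfies*
$$
\mathbb E\|\nabla f(W_{\rm out})\|_*\le\frac{3\Delta}{\eta T}+\frac{(7\lambda+e^{-J}\beta)\,\eta}{2(1-\mu)}+30\,\rho\sigma(1-\mu)^{1/q}+\frac{5\beta\eta}2.\tag{7}
$$

The proof is in Appendix A. It never compares the momentum with the current gradient. Instead it follows the *slope at radius $r$*,
$$
S_r(W)=\frac1r\Big(f(W)-\min_{\|V-W\|\le r}f(V)\Big).
$$
A steepest-descent step of length $r$ and Assumption 1 show that
$$
\|\nabla f(W)\|_*\le S_r(W)+\beta r/2.\tag{8}
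$$
The stable phase makes the slope small at radius $R=\eta/\alpha$. Applying (8) at that radius would bring back the lag term of (4). The decay phase first shrinks the radius by the factor $e^{-J}$ while nearly preserving the slope. It can do so because, when the step size decays at exactly the momentum rate, the momentum terms in the upper and lower estimates of $f$ cancel.

**Corollary 1 (Sample Complexity).** *Let $0<\varepsilon\le\sqrt{\beta\Delta}$, and choose*
$$
\alpha=\min\Big\{\frac12,\Big(\frac{\varepsilon}{\rho\sigma}\Big)^q\Big\},\quad J=\log\Big(e+\frac{\beta\Delta}{\varepsilon^2}\Big),\quad T=\Big\lceil\frac{\beta\Delta}{\varepsilon^2}+\frac{\lambda\Delta}{\alpha\varepsilon^2}+\frac1\alpha\Big\rceil,\quad\eta=\frac{\Delta}{\varepsilon T}.
$$
*Then $\mathbb E\|\nabla f(W_{\rm out})\|_*\le40\varepsilon$. Up to a factor depending only on $p$, the number of stochastic gradients is at most*
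$$
\frac{\beta\Delta}{\varepsilon^2}+\Big(\frac{\rho\sigma}{\varepsilon}\Big)^q\Big(\frac{\lambda\Delta}{\varepsilon^2}+J^{q+1}\Big).
$$
*For $p=2$, this is (2).*

**Corollary 2 (Last Iterate on Convex Objectives).** *Let $f$ be convex, $T\ge3$, and $\alpha=(\log T)/T$. Run (5) from zero momentum with $\eta_t=\sqrt{\alpha\Delta/\beta}\,\mu^t$. Then*
$$
\mathbb E\|\nabla f(W_T)\|_*\le\frac52\sqrt{\frac{\beta\Delta\log T}{T}}+18\,\rho\sigma\,\frac{(\log T)^{1+1/q}}{T^{1/q}}.
$$

Corollary 2 needs neither random stopping nor a momentum reset, and $f$ need not have a minimizer.

**Remark 1 (Local Curvature).** Only the negative curvature near the trajectory matters. Let $\lambda_t$ be the least nonnegative constant for which (6) holds on the ball of radius $2J\eta/\alpha$ around the $t$-th iterate of the unstopped stable phase. Then (7) holds with $\lambda$ replaced by $\frac1T\sum_{t<T}\mathbb E\lambda_t$ and with $e^{-J}\beta$ multiplied by an absolute constant. Appendix A.3 gives the proof.

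## 4 Lower Bounds

In this section $p=2$, the norm is the $\star_{\mathbf M}$-spectral norm for any real orthogonal $\mathbf M$, and $\rho^2=K\min\{m,n\}$. Both proofs are in Appendix B.

### 4.1 Optimality of the Leading Term

The following statement is a consequence of the matrix lower bound of Zhang and Lin (2026).

**Proposition 1 (Minimax Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Suppose that $0<\lambda\le\beta$, that $0<\varepsilon\le c\min\{\sqrt{\lambda\Delta},\sqrt K\sigma\}$, and that*
$$
\max\{m,n\}\ge C\,\frac{\lambda\Delta}{\varepsilon^2}\Big[\log\Big(3+\frac{\lambda\Delta}{\varepsilon^2}\Big)+2\log\Big(3+\frac{\sqrt K\sigma}{\varepsilon}\Big)\Big].
$$
*Then every randomized algorithm that observes only stochastic gradients needs at least $c\rho^2\sigma^2\lambda\Delta\varepsilon^{-4}$ queries to reach $\mathbb E\|\nabla f\|_*\le\varepsilon$, in the worst case over instances satisfying Assumptions 1–3 and (6).*

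### 4.2 Separation from Constant-Parameter t-Muon

Tao et al. (2026) prove an $\varepsilon^{-4}$ lower bound for constant-parameter Muon over general smooth objectives, using a rotating gradient. We show that for (3), convex objectives already force this cost.

**Theorem 2 (Constant Parameters Do Not Benefit from Convexity).** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$
0<\varepsilon\le c\sqrt{\beta\Delta},\qquad 1\le T\le c\,\frac{\rho^2\sigma^2\beta\Delta}{\varepsilon^4},\qquad K\min\{m,n\}\ge C\log(2T).
$$
*For every $\eta>0$ and $\mu\in[0,1)$, there are a convex $f$, a starting point with gap at most $\Delta$, and an oracle satisfying Assumptions 1–3, such that the iterates (3) obey*
$$
\mathbb E\min_{t<T}\|\nabla f(W_t)\|_*\ge\varepsilon/2.
$$

On the same class, Algorithm 1 needs only $\widetilde O\big((\beta\Delta+\rho^2\sigma^2)\varepsilon^{-2}\big)$ gradients.

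## 5 Discussion and Conclusion

With a softened polar map and a geometric decay, positive curvature affects only the lower-order terms of the sample complexity. The $\varepsilon^{-4}$ term is set by negative curvature and keeps the dimension factor $\rho^2$ of the original t-Muon guarantee. In the t-Muon norm, this term is optimal and is out of reach of the constant-parameter method. The analysis also assigns a role to each part of the schedule: the stable phase finds a region of small slope, and the decay phase finds a point of small gradient inside it.

## Limitations

When $\lambda$ is comparable to $\beta$, (2) has the same order as (1). Proposition 1 shows that this is unavoidable for the leading term. For the Euclidean norm with $p=2$, the complexity (2) was essentially known through proximal methods; the gain is in other norms and in the form of the algorithm. We do not claim that the two lower-order terms of (2) are optimal.

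The threshold $\tau$ uses the noise level, and we assume that the projection is computed exactly. We do not know whether decay alone suffices with the unsoftened polar map. We report no experiments.

## A Proof of the Convergence Guarantee

We first prove an upper estimate and a lower estimate for $f$ in terms of the momentum. We then combine them, once for each phase.

### A.1 Auxiliary Lemmas

Consider a run of (5) from a fixed point $W_0$, with $B_{-1}=0$, momentum $\mu\in[1/2,1)$, and deterministic step sizes $\eta_t$. Over finitely many steps the iterates stay in a bounded set, so all expectations below are finite. Write
$$
g_t=\nabla f(W_t),\qquad Z_t=G_t-g_t,\qquad A_t=\sum_{i\le t}\mu^{t-i}g_i,\qquad \nu=\rho\sigma\alpha^{1/q}.
$$
Note that $\tau\rho^2=\rho\sigma\alpha^{-1/p}=\nu/\alpha$. Also, $\|D\|_F^2\le\|D\|\,\|D\|_*$ and Assumption 3 give $\|D\|_F\le\rho\|D\|$.

Following Nesterov (2005), define the smoothed dual norm
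$$
\phi(B)=\max_{\|D\|\le1}\Big\{\langle B,D\rangle-\frac{\tau}{2\mu}\|D\|_F^2\Big\}.
$$
This function is convex and differentiable, with $\nabla\phi(B)=\Pi(\mu B/\tau)$ and $\phi\ge\phi(0)=0$. Since $\mu\ge1/2$,
$$
\|B\|_*\le\phi(B)+\tau\rho^2=\phi(B)+\nu/\alpha.\tag{9}
$$
Set $k_t=\mathbb E\phi(B_t)\ge0$, so that $k_{-1}=0$. This quantity acts as a kinetic energy, as in the Lyapunov analysis of Chen et al. (2024).

**Lemma 1 (One-Step Energy Bound).** *For every $t\ge0$,*
$$
\mathbb E\big[f(W_{t+1})-f(W_t)\big]\le-\eta_t(k_t-\mu k_{t-1})+2\nu\eta_t+\frac{\beta\eta_t^2}2,\tag{10}
$$
$$
\mathbb E\|A_t\|_*\le k_t+3\nu/\alpha.\tag{11}
$$

*Proof.* We have $D_t=\nabla\phi(B_t+G_t/\mu)$. Monotonicity of $\nabla\phi$, convexity, and $\phi(0)=0$ give
$$
\langle G_t,D_t\rangle\ge\langle G_t,\nabla\phi(B_t)\rangle\ge\phi(B_t)-\phi(\mu B_{t-1})\ge\phi(B_t)-\mu\phi(B_{t-1}).
$$

The tensor $\widetilde Y_t=Y_t-(1+\mu)Z_t$ is determined before $\zeta_t$ is drawn. Thus $\widetilde D_t=\Pi(\widetilde Y_t/\tau)$ satisfies $\mathbb E\langle Z_t,\widetilde D_t\rangle=0$. The map $\Pi$ is nonexpansive in the Frobenius norm, and its values have Frobenius norm at most $\rho$. Therefore
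$$
\|D_t-\widetilde D_t\|_F\le2\min\{\|Z_t\|_F/\tau,\ \rho\}\le2(\|Z_t\|_F/\tau)^{p-1}\rho^{2-p}.
$$
It follows that $\mathbb E\langle Z_t,D_t\rangle\le2\sigma^p\tau^{1-p}\rho^{2-p}=2\nu$, and so
$$
\mathbb E\langle g_t,D_t\rangle\ge k_t-\mu k_{t-1}-2\nu.
$$
Inserting this into the smoothness inequality $f(W_{t+1})\le f(W_t)-\eta_t\langle g_t,D_t\rangle+\beta\eta_t^2/2$ proves (10).

For (11), we use the argument of von Bahr and Esseen (1965). By the parallelogram law and concavity of $x\mapsto x^{p/2}$,
$$
\|X+Z\|_F^p+\|X-Z\|_F^p\le2\big(\|X\|_F^2+\|Z\|_F^2\big)^{p/2}\le2\|X\|_F^p+2\|Z\|_F^p.
$$
If $\mathbb E[Z\mid X]=0$, Jensen's inequality gives $\mathbb E\|X-Z\|_F^p\ge\mathbb E\|X\|_F^p$. Hence $\mathbb E\|X+Z\|_F^p\le\mathbb E\|X\|_F^p+2\mathbb E\|Z\|_F^p$. Applying this to the partial sums of $B_t-A_t=\sum_{i\le t}\mu^{t-i}Z_i$ yields
$$
\mathbb E\|B_t-A_t\|_*\le\rho\Big(\frac{2\sigma^p}{1-\mu^p}\Big)^{1/p}\le2\rho\sigma\alpha^{-1/p}=\frac{2\nu}\alpha.
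$$
Together with (9), this proves (11). ∎

**Lemma 2 (Momentum Gives a Lower Model).** *On every sample path, for all $t\ge0$ and all tensors $V$,*
$$
\sum_{i\le t}\mu^{t-i}\big(f(W_i)-f(V)\big)\le\|A_t\|_*\|W_t-V\|+\sum_{i<t}\mu^{t-i}\eta_i\|A_i\|_*+\frac\lambda2\sum_{i\le t}\mu^{t-i}\|W_i-V\|^2.
$$

*Proof.* By (6), $f(W_i)-f(V)\le\langle g_i,W_i-V\rangle+\frac\lambda2\|W_i-V\|^2$. Substitute $W_i-V=W_t-V+\sum_{j=i}^{t-1}\eta_jD_j$ and exchange the sums:
$$
\sum_{i\le t}\mu^{t-i}\langle g_i,W_i-V\rangle=\langle A_t,W_t-V\rangle+\sum_{j<t}\mu^{t-j}\eta_j\langle A_j,D_j\rangle.
$$
The claim follows from $\|D_j\|\le1$. ∎

Because Lemma 2 holds pathwise, $V$ may depend on the whole run.

**Lemma 3 (Stable Phase).** *Let $\eta_t=\eta$, $R=\eta/\alpha$, and $f(W_0)-f^\star\le\Delta$. Then*
$$
\frac1T\sum_{t<T}\mathbb E\,S_R(W_t)\le\frac{3\Delta}{\eta T}+\frac{3\beta\eta}2+12\nu+\frac{5\lambda R}2.
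$$

*Proof.* Put $u_t=f(W_t)-f^\star\ge0$ and $Q=\Delta/(\eta T)+\beta\eta/2+2\nu$. Summing (10) gives
$$
\mathbb Eu_t+\eta\alpha\sum_{i<t}k_i\le\eta TQ\qquad(0\le t\le T).
$$
With (11), this implies
$$
\max_{t\le T}\mathbb Eu_t\le\eta TQ,\qquad\alpha\sum_{t<T}\mathbb E\|A_t\|_*\le T(Q+3\nu).\tag{12}
$$

Let $V_t$ minimize $f$ on the ball of radius $R$ around $W_t$. Since $f(V_t)\ge f^\star$ and $\alpha\sum_{i\le t}\mu^{t-i}\le1$,
$$
R\,S_R(W_t)\le\Big[u_t-\alpha\sum_{i\le t}\mu^{t-i}u_i\Big]+\alpha\sum_{i\le t}\mu^{t-i}\big(f(W_i)-f(V_t)\big).\tag{13}
$$
Over $t<T$, the brackets sum to $\sum_{i<T}\mu^{T-i}u_i$. By (12), the expectation of this sum is at most $\eta TQ/\alpha=RTQ$.

For the last term of (13), apply Lemma 2. We have $\|W_i-V_t\|\le R(1+\alpha(t-i))$ and
$$
\alpha\sum_{j\ge0}\mu^j(1+\alpha j)^2=1+2\mu+\mu(1+\mu)\le5.
$$
The sum of that term over $t<T$ is therefore at most
$$
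\alpha\Big(R+\frac\eta\alpha\Big)\sum_{t<T}\|A_t\|_*+\frac52\lambda R^2T.
$$
By (12), its expectation is at most $2RT(Q+3\nu)+\frac52\lambda R^2T$. Adding the two estimates and dividing by $RT$ gives $3Q+6\nu+\frac52\lambda R$, as claimed. ∎

The next proof weights the objective gap by the inverse of the remaining path length. Similar weights appear in last-iterate bounds for convex function values (Shamir and Zhang, 2013; Defazio et al., 2023).

**Lemma 4 (Decay Phase).** *Let $R>0$, $J\ge1$, $\eta_t=\alpha R\mu^t$, and $L=\lceil J/\alpha\rceil$. Then*
$$
\mathbb E\|\nabla f(W_L)\|_*\le S_R(W_0)+18J\nu+\Big(\lambda+\alpha\beta+\frac{e^{-J}\beta}2\Big)R.
$$

*Proof.* Put $r_t=R\mu^t$, so that $\eta_t=\alpha r_t=r_t-r_{t+1}$. Let $V$ minimize $f$ on the ball of radius $r_L$ around $W_L$. Then $\|W_t-V\|\le r_t$ for all $t\le L$. With $F_t=f(W_t)-f(V)$, we have
$$
F_L/r_L=S_{r_L}(W_L),\qquad F_0/r_0\le S_R(W_0).
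$$
Let $a=\alpha/\mu\le2\alpha$. Since $1/r_{t+1}=a/\eta_t$ and $1/r_{t+1}-1/r_t=a/r_t$, telescoping gives
$$
\frac{F_L}{r_L}-\frac{F_0}{r_0}=a\sum_{t<L}\frac{f(W_{t+1})-f(W_t)}{\eta_t}+a\sum_{t<L}\frac{F_t}{r_t}.\tag{14}
$$

Define $E=k_{L-1}+\alpha\sum_{t<L-1}k_t$, which equals $\sum_{t<L}(k_t-\mu k_{t-1})$. By (10) and $\sum_t\eta_t\le R$,
$$
\mathbb E\sum_{t<L}\frac{f(W_{t+1})-f(W_t)}{\eta_t}\le-E+2\nu L+\frac{\beta R}2.\tag{15}
$$

Next, apply Lemma 2 at time $L-1$ and divide by $r_{L-1}$. Because $\mu^{L-1-t}/r_{L-1}=1/r_t$,
$$
\sum_{t<L}\frac{F_t}{r_t}\le\|A_{L-1}\|_*+\alpha\sum_{t<L-1}\|A_t\|_*+\frac\lambda2\sum_{t<L}r_t.
$$
By (11),
$$
\mathbb E\sum_{t<L}\frac{F_t}{r_t}\le E+\frac{3\nu}\alpha\big(1+\alpha(L-1)\big)+\frac{\lambda R}{2\alpha}.\tag{16}
$$

When (15) and (16) are inserted into (14), the terms $\pm E$ cancel. Using $a\le2\alpha$, $\alpha(L-1)\le J$ and $\alpha L\le J+\frac12$, we obtain
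$$
\mathbb E\,S_{r_L}(W_L)\le S_R(W_0)+(10J+8)\nu+(\alpha\beta+\lambda)R.
$$
Finally, $10J+8\le18J$ and $r_L\le Re^{-J}$. Inequality (8) completes the proof. ∎

### A.2 Proof of Theorem 1

Let $R=\eta/\alpha$ and $\nu=\rho\sigma\alpha^{1/q}$. Since $U$ is uniform and independent of the samples, Lemma 3 bounds $\mathbb E\,S_R(W_U)$.

The decay phase has $\alpha'=1-\mu'=\alpha J^{-q}$. Its step sizes are $\alpha'R(\mu')^t$ and its length is $\lceil J/\alpha'\rceil$. Its noise parameter is $\nu'=\rho\sigma(\alpha')^{1/q}=\nu/J$, and $\alpha'R\le\eta$. Applying Lemma 4 conditionally on the stable phase gives
$$
\mathbb E\|\nabla f(W_{\rm out})\|_*\le\mathbb E\,S_R(W_U)+18\nu+\beta\eta+\lambda R+\frac{e^{-J}\beta R}2.
$$
Substituting the bound of Lemma 3 proves (7). The number of steps is at most $T-1+\lceil J^{q+1}/\alpha\rceil$. ∎

### A.3 Proofs of the Corollaries and Remark 1

*Corollary 1.* Each of $\Delta/(\eta T)$, $\beta\eta$, $\lambda\eta/\alpha$ and $\rho\sigma\alpha^{1/q}$ is at most $\varepsilon$. Since $T\ge1/\alpha$, we also have $e^{-J}\beta\eta/\alpha\le e^{-J}\beta\Delta/\varepsilon\le\varepsilon$. The right side of (7) is thus at most $39.5\varepsilon$. The gradient count follows from $1/\alpha\le2+(\rho\sigma/\varepsilon)^q$, from $\lambda\le\beta$, and from $J^{q+1}=O_p(\beta\Delta/\varepsilon^2)$. ∎

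*Corollary 2.* Note that $\alpha\le1/e$. Apply Lemma 4 with $\lambda=0$, $J=\log T$ and $R=\sqrt{\Delta/(\alpha\beta)}$. Then $L=T$, $S_R(W_0)\le\Delta/R$ and $e^{-J}\le\alpha$, which gives the stated bound. ∎

*Remark 1.* Lemma 3 uses (6) only for the pairs $(W_i,V_t)$. If $t-i\le2J/\alpha$, both points lie within $2JR$ of $W_t$, so $\lambda_t$ applies. For the remaining pairs, use $\beta$. Their total weight is at most
$$
\alpha\sum_{j>2J/\alpha}\mu^j(1+\alpha j)^2\le e^{-J}\alpha\sum_{j\ge0}e^{-\alpha j/2}(1+\alpha j)^2=O(e^{-J}).
$$
The decay phase uses (6) only within distance $R$ of $W_U$, where $\lambda_U$ applies. Averaging over $U$ proves the remark. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 1

We use Theorem 3.1 of Zhang and Lin (2026) with $p=2$. It concerns functions $F:\mathbb R^{m\times n}\to\mathbb R$ with $F(0)-\inf F\le\Delta$ and
$$
\|\nabla F(X)-\nabla F(X')\|_{\rm nuc}\le\Lambda\|X-X'\|_{\rm spec},
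$$
and unbiased gradient oracles whose noise $Z$ satisfies $\mathbb E\|Z\|_{\rm nuc}^2\le\sigma_0^2$. There are absolute constants $c,C>0$ such that the following holds. If $\varepsilon\le c\min\{\sqrt{\Lambda\Delta},\sigma_0\}$ and
$$
\max\{m,n\}\ge C\frac{\Lambda\Delta}{\varepsilon^2}\Big[\log\Big(3+\frac{\Lambda\Delta}{\varepsilon^2}\Big)+2\log\Big(3+\frac{\sigma_0}\varepsilon\Big)\Big],
$$
then randomized algorithms with only gradient access need at least $c\min\{m,n\}\Lambda\Delta\sigma_0^2\varepsilon^{-4}$ queries, in the worst case, to reach $\mathbb E\|\nabla F\|_{\rm nuc}\le\varepsilon$.

Take $\Lambda=\lambda$ and $\sigma_0=\sqrt K\sigma$. Define $f(W)=F(\overline W)$, where $\overline W=\frac1K\sum_k\widehat W_k$. Every transformed slice of $\nabla f(W)$ equals $\nabla F(\overline W)/K$, so
$$
\|\nabla f(W)\|_*=\|\nabla F(\overline W)\|_{\rm nuc}.
$$
Since $\|\overline W\|_{\rm spec}\le\|W\|$, the function $f$ is $\lambda$-smooth. It therefore satisfies both Assumption 1 and (6).

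Lift the oracle in the same way. Its Frobenius variance is $\mathbb E\|Z\|_F^2/K\le\sigma^2$. Any algorithm for $f$ now gives an algorithm for $F$ with the same accuracy and the same number of queries, and the cited bound applies. ∎

### B.2 Proof of Theorem 2

Put $d=\rho^2=K\min\{m,n\}$ and $s=\rho\sigma$. Let $x\in\mathbb R^d$ list the diagonal entries of the transformed slices of $W$, so that $\|x\|_\infty\le\|W\|$. We use objectives that depend only on $x$, with oracles supported on these entries. As in the diagonal reduction of Tao et al. (2026), the update (3) becomes
$$
x_{t+1}=x_t-\eta\operatorname{sign}(Y_t),\qquad\operatorname{sign}(0)=0.
$$
The dual norm of the gradient is its $\ell_1$ norm, and $\beta$-smoothness in $\ell_\infty$ implies Assumption 1.

Let $H$ be the convex function with $H(0)=0$ and
$$
H'(z)=\max\{-\varepsilon,\min\{\beta z/2,\varepsilon\}\}.
$$
Then $H(\Delta/\varepsilon)\le\Delta$. For small $c$, we also have $H'(z)=\varepsilon$ whenever $z\ge\Delta/(2\varepsilon)$. In Cases 1–3 we take $f=H(\bar x)$, where $\bar x$ is the mean of the coordinates. All coordinates start equal and move together.

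**Case 1: $\eta T\le\Delta/(2\varepsilon)$.** Start at $\Delta/\varepsilon$ and use exact gradients. The gradient norm equals $\varepsilon$ for all $t<T$.

**Case 2: $\beta\eta\ge4\varepsilon$.** Start at $2\varepsilon/\beta$, where $H=\varepsilon^2/\beta\le\Delta$, and use exact gradients. The lattice $2\varepsilon/\beta+\eta\mathbb Z$ avoids the interval $(-2\varepsilon/\beta,2\varepsilon/\beta)$. The gradient norm therefore always equals $\varepsilon$.

**Case 3: $\alpha s^2\ge160\varepsilon^2$.** We use skewed noise, a standard obstruction for sign methods (Karimireddy et al., 2019). Start at $\Delta/\varepsilon$. Let $\xi_t$ be i.i.d. Bernoulli variables with mean $\omega=\alpha/40$. In each coordinate, the oracle returns
$$
\frac1d\big[H'(\bar x)+2\varepsilon(\xi_t/\omega-1)\big].
$$
It is unbiased, with Frobenius variance at most $4\varepsilon^2/(\omega d)\le\sigma^2$.

As long as $\bar x$ has not fallen below its initial value, the sign of $Y_t$ is the sign of
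$$
y_t=\frac2\omega\sum_{j\le t}w_j\xi_{t-j}-(1-\mu^{t+2}),\qquad w_0=1-\mu^2,\quad w_j=\alpha\mu^{j+1}\ \ (j\ge1).
$$
Call $t$ *bad* if $y_t\ge0$, and let $h=\lceil4/\alpha\rceil\le5/\alpha$. At a bad time, one of the following holds:

- $\xi_{t-j}=1$ for some $j<h$;
- $t\ge h$ and $\frac4\omega\sum_{h\le j\le t}w_j\xi_{t-j}\ge1$.

Since $\sum_{j\ge h}w_j\le e^{-4}$, the number of bad times before $k$ is at most $(h+4e^{-4}/\omega)\sum_{t<k}\xi_t$.

The averages of the $\xi_t$ form a reverse martingale. By Doob's maximal inequality, with probability at least $1/2$ we have $\sum_{t<k}\xi_t\le2\omega k$ for all $k$. On this event, at most $(\frac14+8e^{-4})k<k/2$ of the first $k$ times are bad. A bad step lowers $\bar x$ by at most $\eta$, and every other step raises it by $\eta$. By induction, $\bar x$ never falls below its initial value, so the gradient norm always equals $\varepsilon$.

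**Case 4: none of the above.** Put $\ell=\beta\eta$. The failure of Cases 1–3 and the bound on $T$ give
$$
\frac{\varepsilon^3}{2cs^2}<\ell<4\varepsilon,\qquad\alpha<\frac{160\varepsilon^2}{s^2}.
$$
Let $c_0=1/(384\cdot64)$, and now set $h=\lceil16\varepsilon/(c_0\ell)\rceil$. Then $4\le h\le32\varepsilon/(c_0\ell)$. For sufficiently small $c$, it follows that
$$
\alpha h\le\tfrac12,\qquad8\ell^2h^3\le s^2,\qquad3h\eta\le\frac{\Delta}{2\varepsilon}.\tag{17}
$$

Take the convex, $\beta$-smooth objective
$$
f=H(x_1)+\frac{\beta}{4(d-1)}\sum_{i=2}^dx_i^2,
$$
started at $(\Delta/\varepsilon,0,\dots,0)$. The oracle is exact in the first coordinate. In each other coordinate it adds the noise $\frac{\ell}{2(d-1)}\theta$, with independent copies of $\theta$. Here $\theta=\pm4h^2$ with probability $1/(2h)$ each, and $\theta=0$ otherwise. We call a nonzero value a *kick*. By (17), the Frobenius variance is $4\ell^2h^3/(d-1)\le\sigma^2$.

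By (17), the first coordinate keeps the gradient norm at least $\varepsilon$ for $t\le3h$. It remains to treat later times.

After rescaling, each other coordinate is an independent copy of the scalar process
$$
z_0=0,\qquad G_t=z_t+\theta_t,\qquad z_{t+1}=z_t-\operatorname{sign}(Y_t),
$$
with $B_t$ and $Y_t$ as in (3). Fix $t\ge0$. Consider the event that $[t,t+2h)$ contains exactly one kick, that this kick occurs at a time $u<t+h$, and that it has the sign of $B_{u-1}$ (positive if $B_{u-1}=0$). This event has probability $\frac12(1-1/h)^{2h-1}\ge1/32$.

On this event, $|z_j|\ge h/2$ for some $j\in[u,u+h]$. Suppose otherwise, and by symmetry let the kick be positive. Since $\mu^h\ge1/2$ by (17), every $j\in[u,u+h)$ satisfies
$$
Y_j\ge4h^2\mu^h-h^2/2-h/2>0.
$$
Then $z_{u+h}=z_u-h$, which is a contradiction.

The process moves by at most one per step. On the same event, therefore, $|z_j|\ge h/4$ for at least $h/4$ indices in $[t,t+3h)$. Writing $\pi_j=\Pr(|z_j|\ge h/4)$, we conclude that every window of $3h$ consecutive indices contains some $j$ with $\pi_j\ge1/384$.

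If no kick occurs in the first $k$ steps, the process remains in its initial state $z=B=0$. Thus $\pi_{j+k}\ge(1-1/h)^k\pi_j$. Since $(1-1/h)^{3h}\ge1/64$, we obtain $\pi_t\ge c_0$ for every $t\ge3h$.

Apply Hoeffding's inequality across the $d-1$ independent coordinates, and take a union bound over time. With probability at least
$$
1-Te^{-c_0^2(d-1)/2},
$$
at every time $3h\le t<T$ at least $c_0(d-1)/2$ coordinates have $|z_t|\ge h/4$. For sufficiently large $C$, this probability is at least $1/2$. At all these times,
$$
\|\nabla f(W_t)\|_*\ge\frac{c_0(d-1)}2\cdot\frac{\ell}{2(d-1)}\cdot\frac h4=\frac{c_0\ell h}{16}\ge\varepsilon.
$$

In all four cases, $\min_{t<T}\|\nabla f(W_t)\|_*\ge\varepsilon$ with probability at least $1/2$. This proves Theorem 2. ∎
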